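\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Estimation of Many Class Prior Probabilities through Unlabeled Data:
Minimax Risk and Zero-Shot Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Unlabeled observations are known to help in estimating the prior probability of
a single class. This paper determines what they are worth when the whole vector
of priors is wanted and the classes may far outnumber the labels. The model is
an arbitrary family of restrictions on which classes can occur with which
features, and so may be any family of classifiers. With $r$ labels among $n$
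observations, the minimax squared Hellinger risk is shown to be of order
$c_*/n+Z/r$, with universal constants. Here $c_*$ is the number of classes that
can occur together, and $Z$ is the optimal number of leave-one-out mistakes in
naming classes that have not been seen. Estimating the priors is thus
equivalent to zero-shot prediction. A new combinatorial dimension determines
$Z$ up to a logarithm, and it can be small when the classes are numerous and
classification is impossible. The minimax absolute error is also found for
every such model, up to logarithms. The results are extended to subclass
probabilities and to misspecified models.
\end{abstract}

\section{Introduction}
\label{intro}

A number of authors have studied the use of unlabeled data in estimating a
population proportion. Matloff \cite{matloff15}, building on \cite{matloff81},
fitted a model $g(x,\theta)$ for the conditional probability of a class to $r$
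labeled observations, and averaged the fitted values over all $n$ observations.
He obtained the asymptotic variance
\begin{equation}
\label{matloff}
\frac1n Var[g(X,\theta)]+\frac1r B^TA^{-1}B ,
\end{equation}
whose second term is the cost of estimating $\theta$. He also asked how an
analyst can tell whether unlabeled data will be worth collecting. Later work
removed the parametric assumption \cite{zbc,ppi} and found efficiency bounds
\cite{xws}. These theories concern a fixed number of quantities, with $r$
tending to infinity.

Here we want the entire vector of class priors, and there may be many more
classes than labels. Suppose, for example, that we need the distribution of a
collection of patents over a detailed system of technology codes, or the species
composition of a large set of field photographs. Most classes will never appear
among the labels that we can afford.

Two strategies are available at once. We may count labels, at a risk
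proportional to the number of classes. Or we may learn a classifier and count
its predictions, at a risk proportional to the complexity of classification.
The literature on quantification rests on the idea that estimating priors is
easier than classifying \cite{esuli}. We will determine when it is easier, and
by how much.

Some notation is needed to state the answer. Let $X$ be the feature, let
$Y\in\{1,\dots,c\}$ be the class, and let $q_j=P(Y=j)$. A model lists the
possibilities for which classes can occur with which features, and says nothing
else. Let $c_*$ be the largest number of classes that can occur together. In
{\it zero-shot prediction} we are shown labeled data and a new feature value.
We must name its class if that class is absent from the data, and otherwise we
need only report that the class is an old one. Let $Z_1$ be the best attainable
number of leave-one-out mistakes in this task, on samples of size at most $r$.
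Our main result is that, for every model with $Z_1\ge2$, the minimax squared
Hellinger risk is
\begin{equation}
\label{headline}
\frac{\min(c_*,n)}{n}+\frac{Z_1}{r}
\end{equation}
up to universal constant factors. This is a finite-sample counterpart of
(\ref{matloff}). Without unlabeled data the risk is of order $\min(c_*,r)/r$.
So the effect of the unlabeled data is to replace the number of classes by
$Z_1$.

The central idea is to predict every class as though it had never been seen. We
delete the class from the training data, thin the other classes at random, and
take a vote among the resulting zero-shot predictions. The vote finds most
members of all but about $Z_1$ classes, and it has very few false positives.
The labels then supply the members that it misses. In the other direction,
randomly reweighting the features forces any good estimator of the priors to
solve the zero-shot problem.

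The closest earlier results are of three kinds. Erol, Sula and Zheng
\cite{erol} study minimax estimation of a discrete distribution from labeled and
unlabeled data, with no model relating $Y$ to $X$. Hu and Peale \cite{hupeale}
treat two classes and a family of subgroups, and show that the sample complexity
is governed by a mutual dimension of the model and the subgroups. For
classification with many classes, learnability is characterized by the DS
dimension \cite{dss,brukhim}, and the optimal rate was recently established by
Pabbaraju \cite{pabbaraju}, building on \cite{hmms}. We use that theorem as a
tool. Zero-shot classification has a large applied literature, for example
\cite{lampert}. To our knowledge, neither its equivalence with the estimation
of priors nor any characterization of the latter problem for general models has
appeared before.

Section \ref{framework} gives the definitions, and Section \ref{main} proves
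(\ref{headline}). Section \ref{assessing} introduces a combinatorial dimension
that determines $Z_1$ up to a logarithm, and uses it to assess particular
models. Section \ref{absolute} finds the minimax absolute error. Section
\ref{subclass} treats subclass probabilities, and Section \ref{misspec} treats
misspecified models. Section \ref{dsc} discusses what remains open.

\section{Basic Framework}
\label{framework}

We take the feature space $\cX$ to be countable, to avoid questions of
measurability. An {\it item} is a pair $(x,y)$ of a feature value and a class.
A {\it model} is a nonempty family $\cH$ of nonempty sets of items. A
distribution $P$ {\it obeys} the model if $P(h)=1$ for some $h\in\cH$. Let
$c_*$ be the largest number of classes occurring in a single $h$.

If each $h$ is the graph of a classifier, this is the usual realizable setting.
But $h$ may exclude some feature values, as in a margin condition. It may also
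allow several classes at one feature value, whose probabilities are then
arbitrary. The single set $h=\cX\times\{1,\dots,c\}$ gives the nonparametric
model for discrete features in \cite{matloff15}.

We observe independent items $(X_i,Y_i)$, $i=1,\dots,n$, from $P$, with $Y_i$
hidden for $i>r$. The losses are
\begin{equation}
\ell_H(\hat q,q)=\sum_j\big(\sqrt{\hat q_j}-\sqrt{q_j}\big)^2,
\qquad
\ell_1(\hat q,q)=\sum_j|\hat q_j-q_j| .
\end{equation}
Let $R_H(r,n)$ and $R_1(r,n)$ be the minimax expected losses over all $P$
obeying the model, with randomized estimators allowed. If a nonnegative vector
$p$ is rescaled to a probability vector $\bar p$, then
\begin{equation}
\label{normalize}
\ell_H(\bar p,q)\le4\,\ell_H(p,q),
\end{equation}
because $\sqrt{\bar p}$ is the unit vector nearest to $\sqrt p$. (If $p=0$,
take any $\bar p$.) Throughout, $C$ denotes a universal constant that may change
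from line to line, and $\asymp$ means equality up to such constants. Both
losses are at most 2, so in upper bounds we may assume that $r\ge8$.

A {\it list} is a finite sequence of items, with repetitions allowed. It is
{\it admissible} if all of its items lie in one $h$. When the features
$x_1,\dots,x_m$ are fixed, we apply the same word to the label vector $y$. We
write $y_{-i}$ for $y$ without its $i$th coordinate.

It will be useful to define a little more than zero-shot prediction. Let
$k\ge1$. Given a list $S$, the {\it correct answer} for an item $(x,y)$ is $y$
if that class occurs fewer than $k$ times in $S$. Otherwise the correct answer
is the symbol $\circ$, which stands for a familiar class. Zero-shot prediction
is the case $k=1$. Define
\begin{equation}
\label{Zdef}
Z_k(m)=\max_{x}\ \min_{\pi}\ \max_{y}\ \sum_i
P\big[\pi_i(y_{-i})\text{ is not the correct answer for item }i\big].
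\end{equation}
Here $x$ ranges over feature sequences of length at most $m$, $\pi$ over
randomized rules, and $y$ over admissible label vectors. The correct answer for
item $i$ is taken relative to the other items. For fixed $x$ this is a finite
zero-sum game. Always answering $\circ$ shows that
\begin{equation}
\label{trivial}
Z_k(m)\le\min(m,kc_*).
\end{equation}

By shuffling the items at random and then applying the optimal rule for the
resulting feature sequence, we obtain a single randomized rule $\pi(S,x)$ that
ignores the order of $S$. On every admissible list of length at most $m$, its
expected number of leave-one-out mistakes is at most $Z_k(m)$. We call it the
{\it optimal rule} for $k$.

\section{The Minimax Risk}
\label{main}

We begin with the estimator. To {\it thin} a list, give each class one of three
modes, independently:
\begin{itemize}
\item {\it full}, with probability $3/4$: keep all of its items;
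\item {\it one}, with probability $1/8$: keep one of its items, chosen
uniformly, if it has any;
\item {\it none}, with probability $1/8$: delete all of its items.
\end{itemize}
Let $S^*$ be the thinned version of $S$, and let $\pi$ be the optimal rule for
$k=1$. Put
\begin{equation}
\label{vote}
s_j(S,x)=P\big[\pi(S^*,x)=j\mid\text{class $j$ has mode none}\big],
\quad
f_j(S,x)=\ind\{s_j(S,x)>1/2\}.
\end{equation}
Note that $f_j$ does not depend on the items of class $j$ in $S$. Also
$\sum_js_j\le8$, so $\sum_jf_j\le16$. With $S$ held fixed, define the
probabilities of a false negative and a false positive,
\begin{equation}
a_j=P[Y=j,\ f_j(S,X)=0],\qquad b_j=P[Y\ne j,\ f_j(S,X)=1].
\end{equation}

\begin{lemma}
\label{votelemma}
Let $P$ obey the model. Let $S$ consist of $M$ independent items from $P$, where
$M$ is Poisson with mean $\lambda\in(0,r/4]$. Then
\begin{equation}
E\sum_j\Big\{\frac{a_j}{1+\lambda q_j}+b_j\Big\}
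\le\frac{32\,(Z_1(r)+1)}{\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
First fix an admissible list $S$ of length $M$, and let $N_j(S)$ be its number
of items of class $j$. The list $S^*$ is admissible, so $\pi$ makes at most
$Z_1(M)$ leave-one-out mistakes on it in expectation. We bound from below the
probability that item $i$ is kept and is a mistake, using two disjoint events.

With probability $1/\{8N_{y_i}(S)\}$, class $y_i$ has mode one and item $i$ is
chosen. The rest of $S^*$ is then distributed as a thinning of $S_{-i}$ in which
$y_i$ has mode none, and the correct answer is $y_i$. The conditional
probability of a mistake is therefore
\[
1-s_{y_i}(S_{-i},x_i)\ \ge\ \tfrac12\{1-f_{y_i}(S_{-i},x_i)\}.
\]

If instead $y_i$ has mode full, then item $i$ is kept, and the rest of $S^*$ is
the thinning of $S_{-i}$ with the same modes. Any answer $j\ne y_i$ naming a
class is a mistake. The mode of $y_i$ fails to be full with probability $1/4$,
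so
\[
P[\text{answer }j,\ y_i\text{ full},\ j\text{ none}]
\ \ge\ \tfrac18\big\{s_j(S_{-i},x_i)-\tfrac14\big\}_+
\ \ge\ \tfrac1{32}f_j(S_{-i},x_i).
\]
These events are disjoint for different $j$. Summing over $i$ gives
\begin{equation}
\label{loo}
\sum_{i=1}^M\Big\{\frac{1-f_{y_i}(S_{-i},x_i)}{1+N_{y_i}(S_{-i})}
+\sum_{j\ne y_i}f_j(S_{-i},x_i)\Big\}\le32\,Z_1(M).
\end{equation}

Now let $S$ be the Poisson sample. For any nonnegative $F$, the expectation of
$\sum_iF(S_{-i},x_i,y_i)$ is $\lambda\,EF(S,X,Y)$, where $(X,Y)$ is a fresh
item. Hence the left side of (\ref{loo}) has expectation
\[
\lambda\,E\sum_j\Big\{\frac{a_j}{1+N_j(S)}+b_j\Big\}.
\]
The quantity $a_j$ depends only on the items outside class $j$, and so is
independent of $N_j(S)$. By Jensen's inequality,
$E[1/(1+N_j(S))]\ge1/(1+\lambda q_j)$. Finally,
$Z_1(M)\le Z_1(r)+M\ind\{M>r\}$, and
\[
E[M\ind\{M>r\}]=\lambda P(M\ge r)\le\lambda e^{\lambda(e-1)-r}
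\le(r/4)e^{-r/2}\le1. \qedhere
\]
\end{proof}

We reserve the observations with $i\le r/2$ for training. There remain
$n'\ge n/2$ observations, of which $r'\ge r/2$ are labeled. Given functions
$f_j:\cX\to\{0,1\}$, set
\begin{equation}
\label{qtilde}
\tilde q_j=\frac1{n'}\sum_{r/2<i\le n}f_j(X_i)
+\frac1{r'}\sum_{r/2<i\le r}\ind\{Y_i=j\}\{1-f_j(X_i)\}.
\end{equation}
The first term counts the predicted members of class $j$. The second uses the
labels to count the members that were missed.

\begin{lemma}
\label{risklemma}
For any $P$ and any fixed functions $f_j$, with error probabilities $a_j$ and
$b_j$,
\begin{equation}
E\,\ell_H(\tilde q,q)\le
C\sum_j\Big\{\frac{a_j}{1+r'q_j}+b_j+\min(q_j,1/n)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write (\ref{qtilde}) as $\hat p_j+\hat a_j$. These terms have means
$p_j=Ef_j(X)$ and $a_j$, and $p_j+a_j=q_j+b_j$. The $j$th term of the loss is
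at most three times
\[
\big(\sqrt{\hat p_j}-\sqrt{p_j}\big)^2
+\big(\sqrt{p_j+\hat a_j}-\sqrt{p_j+a_j}\big)^2
+\big(\sqrt{q_j+b_j}-\sqrt{q_j}\big)^2 .
\]
We use the inequality $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$. The
first square has mean at most $\min(2p_j,1/n')\le2\min(q_j,1/n)+2b_j$. The
second has mean at most $\min\{2a_j,a_j/(r'q_j)\}\le3a_j/(1+r'q_j)$. The third
is at most $b_j$.
\end{proof}

The next lemma supplies the lower bounds for both losses. For a label vector
$y$ of length $m\le r$ and bits $w_2,\dots,w_m$, let $q(w,y)$ be the class
distribution that gives mass $w_i/(2r)$ to $y_i$ for each $i\ge2$, and the
remaining mass to $y_1$. Given a second label vector $y'$, call an index $i$
{\it $k$-visible} if $y'_i\ne y_i$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $y_i$ occurs at most $k$ times in $y$;
\item[(b)] $y'_i$ occurs fewer than $k$ times in $y$.
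\end{itemize}

\begin{lemma}
\label{lowerlemma}
For each $k$ and $r$ there is a random pair $(y,y')$ of label vectors, of some
length $m\le r$ and with $y_1=y'_1$, having the following properties. The
expected number of $k$-visible indices is at least $(Z_k(r)-1)/2$. Moreover, if
the $w_i$ are independent fair bits, independent of $(y,y')$, then for every
$n$,
\begin{equation}
\label{pair}
E\,\ell_H\{q(w,y),q(w,y')\}\le4R_H(r,n),\qquad
E\,\ell_1\{q(w,y),q(w,y')\}\le2R_1(r,n).
\end{equation}
\end{lemma}

\begin{proof}
Take features $x_1,\dots,x_m$ attaining (\ref{Zdef}). By the minimax theorem
there is a distribution $\Pi$ on admissible label vectors under which every rule
makes at least $Z_k(r)$ mistakes in expectation. Draw $y$ from $\Pi$. Let $P$
give mass $w_i/(2r)$ to $(x_i,y_i)$ for $i\ge2$, and the remainder to
$(x_1,y_1)$. Then $P$ obeys the model, and its class distribution is $q(w,y)$.

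The labeled data can be generated as follows. Independently of $(w,y)$, draw
$r$ indices, each equal to any given $i\ge2$ with probability $1/(2r)$ and to 1
otherwise. For a drawn index $i\ge2$ with $w_i=1$, report item $i$. In all
other cases report item 1. Let $J$ consist of 1 and the indices drawn. Then
$P(i\notin J)\ge1/2$ for $i\ge2$.

Draw $y'$ from the conditional distribution of $\Pi$ given the coordinates
$y_J$. The unlabeled data depend on $P$ only through $w$. Thus, given $w$, $J$,
$y_J$ and all the data, the vectors $y$ and $y'$ have the same distribution. Any
estimator therefore has the same expected loss relative to $q(w,y')$ as relative
to $q(w,y)$. The triangle inequality gives (\ref{pair}).

Now consider the following rule for an item $i\ge2$. Draw $J$ conditionally on
$i\notin J$, and then draw $y'$ as above. Answer $y'_i$ if it occurs fewer than
$k$ times in $y_{-i}$, and answer $\circ$ otherwise. This uses only $y_{-i}$. If
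the rule names a class and is wrong, then $y'_i\ne y_i$ and (b) holds. If it
answers $\circ$ and is wrong, then $y'_i\ne y_i$ and (a) holds. Its error
probability is thus at most $2P(i\text{ is $k$-visible})$. Allowing one mistake
for item 1, we obtain $Z_k(r)\le1+2\sum_iP(i\text{ is $k$-visible})$.
\end{proof}

We can now determine the minimax risk.

\begin{theorem}
\label{hellinger}
For every model and all $1\le r\le n$,
\begin{equation}
\frac1C\Big\{\frac{\min(c_*-1,n)}{n}+\frac{(Z_1(r)-1)_+}{r}\Big\}
\le R_H(r,n)\le
C\Big\{\frac{\min(c_*,n)}{n}+\frac{Z_1(r)+1}{r}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
For the upper bound, draw $M$ from the Poisson distribution with mean $r/4$. If
$M>r/2$, report any probability vector. This has probability at most
$e^{r/4}2^{-r/2}\le C/r$. Otherwise let $S$ be the first $M$ observations, form
(\ref{qtilde}) with the functions (\ref{vote}), and rescale. Lemmas
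\ref{votelemma} and \ref{risklemma} and (\ref{normalize}) bound the risk by
\begin{equation}
C\Big\{\frac{Z_1(r)+1}{r}+\sum_j\min(q_j,1/n)\Big\},
\end{equation}
and the sum is at most $\min(c_*,n)/n$.

For the lower bound, apply Lemma \ref{lowerlemma} with $k=1$, and condition on
$(y,y')$. Suppose a visible index $i$ satisfies (a), and let $j=y_i$. Then
$i\ge2$ and $j\ne y_1=y'_1$. So $q_j(w,y)=w_i/(2r)$, while $q_j(w,y')$ does not
involve $w_i$. Class $j$ contributes at least the variance of
$\sqrt{w_i/(2r)}$, which is $1/(8r)$, to the expected loss. Different such
indices give different classes.

Suppose instead that $i$ satisfies (b), and let $j=y'_i$. Then $q_j(w,y)=0$, so
class $j$ contributes $q_j(w,y')$. This has expectation $1/(4r)$ for each index
at which $y'$ takes the value $j$. These classes do not occur in $y$, and so
were not counted before. Hence (\ref{pair}) gives
$R_H(r,n)\ge(Z_1(r)-1)/(64r)$.

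The other term is the classical multinomial bound, which holds even if all $n$
observations are labeled. Suppose $c_*\ge2$, and let
$t=\min(\lfloor c_*/2\rfloor,n)$. In one $h$, choose $t$ pairs of items whose
$2t$ classes are distinct. Give the two items of each pair masses
$(1\pm\epsilon)/(2t)$, in either order, where $\epsilon^2=t/(4n)$. Reversing
one pair changes $q$ by between $1/(4n)$ and $1/(2n)$ in $\ell_H$, and by
$2\epsilon/t$ in $\ell_1$. It changes the law of the sample by at most
$2^{-1/2}$ in total variation. Assouad's lemma \cite{tsybakov} then yields
\begin{equation}
\label{assouad}
R_H(r,n)\ge\frac{\min(c_*-1,n)}{Cn},\qquad
R_1(r,n)\ge\frac1C\sqrt{\frac{\min(c_*-1,n)}{n}} .
\end{equation}
Averaging the two lower bounds on $R_H$ completes the proof.
\end{proof}

\begin{corollary}
\label{gain}
If $Z_1(r)\ge2$, then $R_H(r,n)$ has the order (\ref{headline}). In particular,
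$R_H(r,r)\asymp\min(c_*,r)/r$, while $R_H(r,n)\asymp Z_1(r)/r$ for all
$n\ge rc_*/Z_1(r)$.
\end{corollary}

\begin{proof}
By (\ref{trivial}) we have $2\le Z_1(r)\le\min(c_*,r)$. Substitute this in
Theorem \ref{hellinger}.
\end{proof}

\section{Assessing Potential Improvement}
\label{assessing}

Corollary \ref{gain} says that unlabeled data improve the order of the minimax
risk exactly when $Z_1(r)$ is much smaller than $\min(c_*,r)$. We next express
$Z_k$ through a dimension that can be checked by inspecting the model.

Let $Q$ be a nonempty set of label vectors. The {\it line} through $y\in Q$ in
direction $i$ consists of the $y'\in Q$ with $y'_{-i}=y_{-i}$. The set is a
{\it pseudo-cube} if every line has at least two members \cite{dss,brukhim}. Its
dimension is the length of its vectors. The DS dimension $D$ of the model is the
supremum of the dimensions of pseudo-cubes of admissible vectors. We will use
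the following known result. For two classes it is due to Haussler, Littlestone
and Warmuth \cite{hlw}. In general it is the density bound of Pabbaraju
\cite{pabbaraju}, combined with the orientation of the one-inclusion graph as
described there and in \cite{hmms}.

\begin{lemma}
\label{oig}
Let $G\subseteq\{1,\dots,c\}^m$. Suppose that no projection of $G$ onto more
than $d$ coordinates contains a pseudo-cube. Then there are functions $\rho_i$
such that, for each $y\in G$, we have $\rho_i(y_{-i})\ne y_i$ for at most $d$
indices $i$.
\end{lemma}

A guess at a label can be turned into an answer, by replacing it with $\circ$ if
it already occurs $k$ times. The answer is correct whenever the guess is. Thus
$Z_k(m)\le D$.

Call a pseudo-cube of admissible vectors a {\it $k$-cube} if, on each line in
each direction $i$, at most one member has correct answer $\circ$ for item $i$.
Let $d_k$ be the supremum of the dimensions of $k$-cubes, or 0 if there are
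none. Then $d_1\le d_2\le\dots\le D$.

\begin{theorem}
\label{dimension}
For every model and all $k,m\ge1$,
\begin{equation}
\tfrac12\min(d_k,m)\ \le\ Z_k(m)\ \le\ 4d_k\log_2(2m).
\end{equation}
\end{theorem}

\begin{proof}
Fixing one coordinate of a $k$-cube and deleting it leaves a $k$-cube. So there
is a $k$-cube of dimension $\min(d_k,m)$, unless $d_k=0$. The members of any of
its lines have different correct answers. Under the uniform distribution on the
cube, every rule therefore errs on each item with probability at least $1/2$.
This proves the lower bound.

For the upper bound, let $d=d_k$ be finite. Fix features $x_1,\dots,x_m$ and an
admissible $y$. We first produce a guess for each label, and then decide whether
to trust it.

{\it The guesses.} For an index set $I$, consider the admissible vectors on $I$
in which no class occurs more than $k$ times. A pseudo-cube in a projection of
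this set is a $k$-cube. Lemma \ref{oig} thus gives predictors $\rho_{I,i}$ that
make at most $d$ errors on each such vector.

For $T\subseteq\{1,\dots,m\}$, let $T^-$ be the set of indices in $T$ whose
class occurs at most $k$ times in $y_T$. Let $L$ be the set of classes that
occur at least $k$ times in $y_T$. For $i\notin T$, define the guess
\[
g_i=\rho_{T^-\cup\{i\},\,i}(y_{T^-}).
\]
Call $i$ a {\it surprise} if $y_i\notin L\cup\{g_i\}$. If $y_i\notin L$, then
$U=T\cup\{i\}$ satisfies $U^-=T^-\cup\{i\}$. So for each $U$, at most $d$
indices $i\in U$ are surprises for $T=U\setminus\{i\}$. Summing over $U$ shows
that a uniformly random $T$ has at most $d$ surprises in expectation.

{\it Whether to trust them.} Fix $T$. Let $K$ be the set of $i\notin T$ such
that $g_i\notin L$ and one of the following holds: either $y_i\in L$, or
$y_i=g_i$ and this class occurs at most $k$ times in $y$. Let $G$ be the set of
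admissible vectors $v$ on $K$ such that $v_i\in L\cup\{g_i\}$ for all $i$, and
no class outside $L$ occurs more than $k$ times in $v$. Then $y_K\in G$.

A {\it box} is a product $\prod_{i\in I}\{g_i,z_i\}$, with $I\subseteq K$ and
all $z_i\in L$. For $G'\subseteq G$, let $\beta(G')$ count the boxes that are
contained in the corresponding projection of $G'$. The box with $I=\emptyset$
is counted whenever $G'$ is nonempty. Any box counted by $\beta(G)$ is a
$k$-cube, since the member of a line that has $g_i$ in position $i$ has correct
answer $g_i$. Hence $|I|\le d$. As $|L|\le m$, it follows that
$\beta(G)\le(m^2+1)^d$.

Write $G'_{i,z}$ for the set of members of $G'$ whose $i$th coordinate is $z$.
For $z\in L$,
\begin{equation}
\label{split}
\beta(G')\ge\beta(G'_{i,g_i})+\beta(G'_{i,z}).
\end{equation}
Indeed, a box counted on the right does not involve $i$. If it is counted twice,
then its product with $\{g_i,z\}$ is a further box for $G'$. (This way of
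counting comes from \cite{abch}, and its use for prediction from \cite{ahhm}.)

Now run through $K$ in increasing order. At index $i$, let $G'$ consist of the
members of $G$ that agree with $y$ at the earlier indices. Predict that
$y_i=g_i$ if $\beta(G'_{i,g_i})>\beta(G')/2$, and that $y_i\in L$ otherwise. By
(\ref{split}), a wrong prediction reduces $\beta(G')$ by at least half. This
count never increases and is always at least 1. So at most $d\log_2(m^2+1)$
predictions are wrong.

{\it The rule.} To answer for item $i$, draw $T$ uniformly from the sets not
containing $i$. If $g_i$ occurs at least $k$ times in $y_{-i}$, answer $\circ$.
This is correct unless $i$ is a surprise.

Otherwise, and provided $i$ is not a surprise, we have $i\in K$. In this case
$K\setminus\{i\}$ is unchanged if occurrences are counted in $y_{-i}$ instead of
$y$. For only the count of class $y_i$ changes, and either $y_i\in L$, when the
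count is not used, or $y_i=g_i$, when both counts are at most $k$. So we can
find $K$ from $y_{-i}$, and make the above prediction for $i$. Answer $g_i$ if
the prediction is that $y_i=g_i$, and $\circ$ otherwise. The answer is correct
whenever the prediction is.

A uniformly random $T$ omits each $i$ with probability $1/2$. The expected
number of mistakes is therefore at most
$2\{d+d\log_2(m^2+1)\}\le4d\log_2(2m)$. The same bound holds for shorter feature
sequences.
\end{proof}

\begin{corollary}
If $d_1\ge4$, $r\ge4$ and $n\ge rc_*$, then
\begin{equation}
\frac{\min(d_1,r)}{Cr}\le R_H(r,n)\le\frac{C\,d_1\log(2r)}{r}.
\end{equation}
\end{corollary}

\begin{proof}
Combine Corollary \ref{gain} with Theorem \ref{dimension}.
\end{proof}

Four examples show how $d_1$ differs from the familiar measures.

First, suppose that the model is unchanged by renaming the classes. This is the
case if each class has its own free parameter vector, and an item belongs to the
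class with the strictly highest score. Choose $t=\lfloor c_*/2\rfloor$ items of
distinct classes in one $h$. By renaming, the product
$\prod_{i\le t}\{2i-1,2i\}$ is a 1-cube, so $d_1\ge t$. For $c_*,r\ge8$, the
labeled proportions then attain the order of the minimax Hellinger risk, however
much unlabeled data there is.

Second, suppose that the classes share a parameter $\theta\in\mathbb{R}^p$, and
that $(x,j)$ is allowed when $j$ strictly maximizes $\theta^T\psi(x,j)$. Then
$D\le p$, by the compression argument of \cite{dss}. To see this, represent each
vector of a pseudo-cube by the shortest $\theta$ that gives it margin 1, and take
the longest of these. It is determined by at most $p$ constraints. If they
missed a coordinate, a neighbor in that direction would need a longer $\theta$.
Thus $Z_1\le p$, whatever the number of classes.

Third, split one class of the second model into $t\ge2$ subtypes, which may be
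assigned in any way at all. Now $D=\infty$, and $c_*$ may be as large as we
like, so neither strategy of Section \ref{intro} has a useful guarantee. Yet
$Z_1\le p+t$. Simply merge the subtypes, apply Lemma \ref{oig}, and answer
$\circ$ whenever the guess is the merged class. Given enough unlabeled data, the
risk is at most $C(p+t)/r$.

Fourth, let $\cX=\{2,\dots,c\}$, and allow every classifier that sends each $x$
either to class $x$ or to class 1. The label vectors form a 1-cube, so
$d_1=c-1$ and unlabeled data do not help. Here a new class can always be named
correctly, once we know that it is new. This is why the definition of a $k$-cube
must allow one familiar class on each line.

\section{Evaluation under Absolute Error}
\label{absolute}

Hellinger loss requires relative accuracy for small classes. Absolute error,
the usual criterion in quantification, does not, and under it every value of $k$
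plays a part. Define
\begin{equation}
Z_*(r)=\max_{k\ge1}\frac{Z_k(r)}{\sqrt k}.
\end{equation}
By Theorem \ref{dimension}, this equals $\max_k\min(d_k,r)/\sqrt k$ up to a
factor of order $\log(2r)$.

The next lemma shows that classification errors can be confined to a few
classes. Its proof adapts the hard-core set argument of Impagliazzo
\cite{impagliazzo} and the construction of compression schemes by voting
\cite{dmy}. For functions $f_j:\cX\to\{0,1\}$, write
$e_j=P[f_j(X)\ne\ind\{Y=j\}]$.

\begin{lemma}
\label{hardcore}
Suppose that $r\ge2$ and $Z_k(m)\le m/32$. From $\lfloor r/2\rfloor$ labeled
observations one can construct functions $f_j$, and a set $B$ of fewer than
$32m/k$ classes, such that for every $P$ obeying the model,
\begin{equation}
E\sum_{j\notin B}e_j\le\frac{C\,m\log^2(2r)}{r}.
\end{equation}
\end{lemma}

\begin{proof}
Let the sample be $(x_i,y_i)$, $i\le s=\lfloor r/2\rfloor$, and put
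$\gamma=32m/k$. Let $\pi$ be the optimal rule for $k$. For a list $S$ of $m-1$
sample items, repetitions allowed, put
\[
u_j(S,x)=P[\pi(S,x)=j],\qquad
\delta(S,i,j)=\big|u_j(S,x_i)-\ind\{y_i=j\}\big| .
\]
If $j$ occurs fewer than $k$ times in $S$, then $\delta(S,i,j)$ is at most the
probability that $\pi(S,x_i)$ is a mistake.

Call a distribution on pairs $(i,j)$ {\it flat} if each value of $j$ has
probability at most $1/\gamma$. Given a flat distribution, draw the items of $S$
independently from its marginal on $i$, and draw an independent pair $(i,j)$. By
exchangeability, a mistake has probability at most $Z_k(m)/m\le1/32$. At most
$m/k$ classes occur $k$ or more times in $S$, and $j$ is one of them with
probability at most $m/(k\gamma)=1/32$. So $E\delta\le1/16$.

By the minimax theorem, there is one distribution of $S$ for which
$\bar\delta(i,j)=E\delta(S,i,j)$ has average at most $1/16$ under every flat
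distribution. (If no distribution is flat, any choice will do.) Let $B_0$ be the
set of $j$ such that $\bar\delta(i,j)>1/16$ for some $i$. Then $|B_0|<\gamma$.
Otherwise the uniform distribution on one such pair for each $j\in B_0$ would be
flat.

Draw $\nu=\lceil\log_2(64r)\rceil$ independent lists $S_1,\dots,S_\nu$ from this
distribution, and let
\[
f_j(x)=\ind\Big\{\frac1\nu\sum_tu_j(S_t,x)>\frac12\Big\}.
\]
At most one $f_j(x)$ is 1 for each $x$. For $j\notin B_0$, Hoeffding's
inequality in its relative entropy form \cite{hoeffding} gives
\[
P[f_j(x_i)\ne\ind\{y_i=j\}]\le\{4\bar\delta(i,j)\}^{\nu/2}
\le16\,\bar\delta(i,j)\,2^{-\nu}.
\]
Since $\sum_j\bar\delta(i,j)\le2$, the sum over all $i$ and all $j\notin B_0$ is
less than 1. Fix lists for which none of these events occurs. Let
$B\subseteq B_0$ be the set of classes $j$ such that $f_j$ errs somewhere on the
sample.

Each member of $B$ is either the label of a sample item or the class predicted
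for a sample item. Thus $(f,B)$ is specified by one of at most $(2s+1)^\kappa$
descriptions, each of which refers to at most
$\kappa=\nu m+\lfloor\gamma\rfloor\le Cm\log(2r)$ sample items. Let $e$ be the
probability that some $f_j$ with $j\notin B$ errs on a new item. No such error
occurs on the sample, so a union bound over descriptions \cite{lw} gives
\[
P(e>\epsilon)\le(2s+1)^\kappa\exp\{-\epsilon(s-\kappa)\}.
\]
Integrating, $Ee\le C\kappa\log(2r)/r$ when $\kappa\le s/2$, and this bound is
trivial otherwise. At most two of the $f_j$ err on any item, so
$\sum_{j\notin B}e_j\le2e$.
\end{proof}

\begin{theorem}
\label{l1}
For every model and all $1\le r\le n$,
\begin{align}
R_1(r,n)&\ge\frac1C\Big\{\sqrt{\frac{\min(c_*-1,n)}{n}}
+\frac{(Z_*(r)-1)_+}{r}\Big\},\\
R_1(r,n)&\le C\Big\{\sqrt{\frac{\min(c_*,n)}{n}}
+\frac{(Z_*(r)+1)\log^2(2r)}{r}\Big\}.
\end{align}
\end{theorem}

\begin{proof}
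The first term of the lower bound is (\ref{assouad}). For the second, fix $k$
and take $(y,y')$ from Lemma \ref{lowerlemma}. We have
\[
q_j(w,y)-q_j(w,y')=\frac1{2r}\sum_{i\ge2}w_i\epsilon_{ij},
\qquad\epsilon_{ij}=\ind\{y_i=j\}-\ind\{y'_i=j\}.
\]
Let $j$ occur at most $k$ times in $y$, and let $t_j$ be the number of nonzero
$\epsilon_{ij}$. At most $k$ of these are positive. So, given $(y,y')$, the sum
$\sum_iw_i\epsilon_{ij}$ has mean at least $(t_j-2k)/2$ in absolute value. It is
symmetric about its mean, so by Khintchine's inequality its expected absolute
value is also at least $\sqrt{t_j/8}$. Use the first bound if $t_j>4k$ and the
second otherwise. In both cases
\[
E_w\Big|\sum_iw_i\epsilon_{ij}\Big|\ge\frac{t_j}{6\sqrt k}.
\]
Every $k$-visible index is counted by one of these $t_j$. Hence (\ref{pair})
gives $R_1(r,n)\ge(Z_k(r)-1)/(48r\sqrt k)$. Now maximize over $k$.

For the upper bound, put $V=Z_*(r)+1$. We may assume that $33V\le r$. For
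$k=1,4,16,\dots$, let $m_k=\lceil32V\sqrt k\rceil$, and call $k$ a {\it level}
if $m_k\le r$. There are at most $\log_2r$ levels. At each one,
$Z_k(m_k)\le V\sqrt k\le m_k/32$. Applying Lemma \ref{hardcore} to the first
half of the labeled data gives functions $f^{(k)}_j$ and sets $B_k$ with
\begin{equation}
\label{levels}
|B_k|\le\frac{CV}{\sqrt k},\qquad
E\sum_{j\notin B_k}e^{(k)}_j\le\frac{CV\sqrt k\,\log^2(2r)}{r}.
\end{equation}
Assign class $j$ to the first level with $j\notin B_k$, and let $f_j=f_j^{(k)}$.
If there is no such level, let $f_j=0$. Now use the regression-adjusted
estimator \cite{zbc,ppi},
\[
\hat q_j=\frac1{n'}\sum_{r/2<i\le n}f_j(X_i)
+\frac1{r'}\sum_{r/2<i\le r}\big[\ind\{Y_i=j\}-f_j(X_i)\big].
\]
Condition on the first half of the labeled data. The estimator is then unbiased.
The function $\phi(t)=\min(2t,\sqrt{t/r'})$ bounds the mean absolute deviation
of the second term by $\phi(e_j)$. Since $Ef_j(X)\le q_j+e_j$ and $n'\ge r'$,
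that of the first term is at most $\sqrt{q_j/n'}+\phi(e_j)$. The square roots
sum to at most $\sqrt{c_*/n'}$, so it remains to bound $E\sum_j\phi(e_j)$.

By (\ref{levels}), the classes at level 1 contribute at most $CV\log^2(2r)/r$.
The classes at a level $k>1$ all lie in $B_{k/4}$. By the Cauchy--Schwarz and
Jensen inequalities, they contribute at most
\[
\Big\{\frac{CV}{\sqrt k}\cdot\frac{V\sqrt k\log^2(2r)}{r}\cdot\frac1{r'}
\Big\}^{1/2}\le\frac{CV\log(2r)}{r}.
\]
The unassigned classes lie in $B_k$ for the last level $k$. There
$66V\sqrt k>r$, so $|B_k|\le CV^2/r$. For these classes $e_j=q_j$, and they
contribute at most $(|B_k|/r')^{1/2}\le CV/r$.

Finally, replace $\hat q$ by the nearest probability vector in $\ell_1$. This at
most doubles the loss, and makes it at most 2.
\end{proof}

A pseudo-cube of dimension $m$ is an $m$-cube, and $Z_k(r)\le\min(D,r,kc_*)$.
Together with Theorem \ref{dimension}, these facts give
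\begin{equation}
\tfrac12\sqrt{\min(D,r)}\le Z_*(r)\le\sqrt{c_*\min(D,r)}.
\end{equation}
With a few classes and $D\le r$, the labels thus contribute about $\sqrt D/r$ to
the absolute error, compared with $D/r$ for the error of classification. With
many classes, $Z_*$ locates each model within this range.

\section{Estimation of Subclass Probabilities}
\label{subclass}

Partition $\cX$ into subclasses $W_1,\dots,W_s$, and consider the table
$q_{u,j}=P(X\in W_u,Y=j)$. An estimate of the table also estimates the subclass
probabilities $P(Y=j\mid X\in W_u)$ of \cite{matloff15}. Apply
(\ref{normalize}) to each row: the Hellinger losses of the normalized rows,
averaged with weights $P(X\in W_u)$, come to at most four times the loss for the
table.

Relabel each item by its cell $(u,j)$. This adds no information, since $u$ is
determined by $X$, and it produces another model of the kind defined in Section
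\ref{framework}. All the preceding theorems therefore apply to the table.

For two classes the logarithm of Theorem \ref{dimension} disappears. Let $v$ be
the largest number of feature values, all in different subclasses, on which
every binary label vector is admissible. In the language of \cite{hupeale}, this
is the mutual VC dimension of the model and the unions of subclasses.

\begin{theorem}
Suppose that $c=2$, $v\ge4$ and $r\ge4$. Let $s_*\le2s$ be the largest number of
cells met by one $h$. The minimax squared Hellinger risk for the table is of
order
\begin{equation}
\frac{\min(s_*,n)}{n}+\frac{\min(v,r)}{r}.
\end{equation}
\end{theorem}

\begin{proof}
By Corollary \ref{gain}, it suffices to show that
$\min(v,r)/2\le Z_1(r)\le3v$ for the model of cells. The $v$ feature values in
the definition carry a 1-cube, so the lower bound follows from Theorem
\ref{dimension}.

For the upper bound, fix the features. Call a subclass {\it nearly pure} for a
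binary vector $y$ if one of the two labels occurs in it at most once. Let $I$ be
the set of indices lying in nearly pure subclasses. Let $G$ be the set of
admissible binary vectors on $I$ for which every subclass is nearly pure. A
pseudo-cube of binary vectors is a full cube, so a pseudo-cube in a projection
of $G$ uses at most three indices from any one subclass. Its dimension is thus
at most $3v$, and Lemma \ref{oig} gives predictors that make at most $3v$ errors
on $y_I$.

Consider item $i$. If both labels occur among the other items of its subclass,
the answer $\circ$ is correct. If not, that subclass is nearly pure whatever
$y_i$ may be. Then $i\in I$, and $I$ can be found from $y_{-i}$. Turn the
prediction for $y_i$ into an answer as in Section \ref{assessing}.
\end{proof}

At the other extreme, let $\cX$ be finite, let every $h$ be a classifier, and
give each feature value its own subclass. Every pseudo-cube is then a 1-cube for
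the cells, so $\min(D,r)/2\le Z_1(r)\le D$. Theorem \ref{hellinger} thus has
both the multinomial rate and the optimal classification rate of
\cite{pabbaraju} among its special cases.

\section{The Case of a Misspecified Model}
\label{misspec}

In practice a model will hold only approximately. We now show that little is
lost in that case, and that one need never do much worse than the labeled
proportions.

We use Birg\'e's theorem on hold-out selection \cite{birge}. Let $p_t$ be
finitely many probability vectors, with weights $\Delta_t\ge0$ satisfying
$\sum_te^{-\Delta_t}\le1$. From $m$ independent draws from any $q$, one can
select $\hat t$ so that
\begin{equation}
\label{select}
E\,\ell_H(p_{\hat t},q)\le
C\min_t\Big\{\ell_H(p_t,q)+\frac{1+\Delta_t}{m}\Big\}.
\end{equation}
The device of running a procedure on many altered samples and selecting among
the results is also standard; see \cite{hklm}.

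\begin{theorem}
For every model there is an estimator with the following property. For every
distribution $P$ and every $h\in\cH$, with $\eta=1-P(h)$,
\begin{equation}
E\,\ell_H(\hat q,q)\le\frac Cr+C\min\Big\{
\frac{Z_1(r)}{r}+\eta\log\frac e\eta+\sum_j\min(q_j,1/n),\
\sum_j\min(q_j,1/r)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Hold out $\lfloor r/2\rfloor$ labeled observations. On the remaining data, draw
the training list of Theorem \ref{hellinger}, with Poisson length $M$. For each
subset $F$ of its positions, compute the estimator of that theorem with the
items in $F$ deleted. Give this candidate the weight
\[
\Delta_F=1+|F|+\log\binom{M}{|F|}.
\]
Add the labeled proportions of the remaining data as a further candidate, with
weight 1. If $M$ is too large, which has probability at most $C/r$, use this
candidate alone. The sum of the $e^{-\Delta}$ is at most $1/(e-1)+1/e<1$. Select
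a candidate by (\ref{select}), using the held-out labels.

The labeled proportions have risk at most $C\sum_j\min(q_j,1/r)$, which gives
the second term of the minimum. For the first we may assume that $\eta\le1/2$.
Let $F$ be the set of training items outside $h$. The other training items form
a Poisson sample from $P^0=P(\cdot\mid h)$, with mean size between $r/16$ and
$r/4$. Lemma \ref{votelemma} applies to this sample. Using a superscript 0 for
quantities computed under $P^0$, we have
\[
a_j\le a_j^0+P[Y=j,\ (X,Y)\notin h],\qquad
\sum_jb_j\le\sum_jb_j^0+16\eta,\qquad q_j\ge q_j^0/2 .
\]
The second inequality holds because $\sum_jf_j\le16$. By Lemma \ref{risklemma},
this candidate has risk at most
\[
C\Big\{\frac{Z_1(r)+1}{r}+\eta+\sum_j\min(q_j,1/n)\Big\}.
\]
When the candidate is used, $\Delta_F\le1+|F|\log(e^2r/|F|)$. This bound is
concave and increasing in $|F|$ on $[0,r]$, and $E|F|\le r\eta$. The expected
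weight is therefore at most $1+r\eta\log(e^2/\eta)$. Substituting in
(\ref{select}) gives the result.
\end{proof}

\section{Conclusions and Discussion}
\label{dsc}

We have found the minimax risk for estimating a vector of class priors from
labeled and unlabeled data, for every model that restricts which classes can
occur with which features. Under Hellinger loss the answer is exact up to
universal constants and an additive term of order $1/r$. The number of labels
needed is governed by the difficulty of recognizing and naming new classes. This
can be far smaller than both the number of classes and the difficulty of
classification.

The scope of the results should be kept in mind. The lower bounds are for the
worst distribution of the features, and a particular distribution may permit
larger gains, as (\ref{matloff}) shows. Models that restrict the numerical
values of the conditional probabilities, such as the logistic model, are not
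characterized here. The estimators are also not designed to be computationally
efficient, although the vote (\ref{vote}) can be formed from any zero-shot rule,
with that rule's leave-one-out count in place of $Z_1$.

Two gaps remain. We do not know whether the logarithm in Theorem \ref{dimension}
is necessary. It arises only in deciding whether a guessed new class should be
preferred to the familiar ones. Nor do we know whether absolute error has a
characterization as sharp as Theorem \ref{hellinger}. It would also be of
interest to learn how much more can be saved when the analyst chooses which
observations to label.

\end{document}
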